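# Diversity and dominance in stacked ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stacking replaces the choice of a single model by a non-negative combination of the candidates. Breiman found experimentally that it outperforms the selected model, and the question of proving this has remained. A proof is known for nested least squares models, but it relies on James–Stein shrinkage, which is unavailable for ridge regression. This paper settles the ridge case. For any finite grid of penalties, any design of rank at least two and any non-constant selection rule, including cross-validation, we give an explicit stack whose risk is smaller than that of the selected model by a fixed factor at every signal. The result holds for non-Gaussian noise, and has counterparts for kernel ridge regression and the lasso. The weights of our stack sum to slightly more than one, and for criteria such as AIC and BIC we determine exactly when this is unavoidable. Weights summing to at most one can dominate selection if and only if at least three models are selected with positive probability.

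*Keywords:* Stacking, ridge regression, model selection, admissibility, ambiguity decomposition, lasso.

## 1. Introduction

Most regression methods produce a family of fitted models indexed by a tuning parameter. The usual practice is to keep one of them. Stacking [1, 2] instead forms a weighted combination. Breiman [2] stacked trees, subset regressions and ridge regressions with non-negative weights, and observed improvements over the best single model chosen by cross-validation. He did not prove a general result, and we shall refer to the claim that stacking improves on selection as *Breiman's conjecture*.

Chen, Klusowski and Tan [3] gave the conjecture a precise form: some stack has smaller risk than the selected model, whatever the true signal. They proved this for nested least squares models. We study it for ridge regression, where we shall address the following questions:

- Is a selected ridge regression always dominated by a stack of the candidates?
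- Can the weights be taken to sum to one?
- Does the answer depend on the selection criterion, or on the linearity of the models?

Our contributions are as follows:

- We construct a stack which uniformly dominates the selected ridge regression, for an arbitrary non-constant selection rule (Section 3).
- We show that, for cross-validation, a single stack works at all noise levels (Section 3).
- We characterise when weights summing to at most one can dominate a penalised criterion. In particular, exponential weighting never does (Section 4).
- We prove uniform dominance for norm-penalised estimators, such as the lasso (Section 5).

We begin with the necessary background in Section 2.

## 2. Background

We work in the fixed design setting. We observe $y=\mu+\xi\in\mathbb R^N$, where the signal $\mu$ lies in a known subspace $V\neq\{0\}$, possibly all of $\mathbb R^N$. The noise $\xi$ has a positive $C^2$ density $\varphi$ satisfying

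$$\int(1+\|x\|^2)\big(\varphi(x)+\|\nabla\varphi(x)\|+\|\nabla^2\varphi(x)\|\big)\,dx<\infty. \tag{1}$$

This permits correlated, heteroscedastic and heavy-tailed noise. By *Gaussian noise* we mean $\xi\sim\mathcal N(0,\sigma^2I)$. The risk of an estimator $G$ is $R(G,\mu)=\mathbb E\|G(y)-\mu\|^2$.

### 2.1. Selection, stacking and the ambiguity decomposition

Let $f_1,\dots,f_M:\mathbb R^N\to\mathbb R^N$ be Lipschitz estimators. A *selection rule* is a measurable map $\hat m:\mathbb R^N\to\{1,\dots,M\}$. We write $S_m=\{y:\hat m(y)=m\}$, and call $F(y)=f_{\hat m(y)}(y)$ the *selected estimator*. Model $m$ is *active* if $S_m$ has positive Lebesgue measure.

**Definition 1** (Stack). *A stack is an estimator $G(y)=\sum_m w_m(y)f_m(y)$ with bounded, measurable, non-negative weights. It is convex if $\sum_mw_m=1$, and sub-convex if $\sum_mw_m\le1$.*

**Definition 2** (Dominance). *An estimator $G$ strictly dominates $F$ if $R(G,\mu)<R(F,\mu)$ for every $\mu\in V$. It uniformly dominates $F$ if, for some $c>0$, we have $R(G,\mu)\le(1-c)R(F,\mu)$ for every $\mu\in V$.*

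For a convex stack, the ambiguity decomposition of Krogh and Vedelsby [4] reads

$$\|G-\mu\|^2=\overbrace{\sum_mw_m\|f_m-\mu\|^2}^{\text{average error}}-\overbrace{\frac12\sum_{i,j}w_iw_j\|f_i-f_j\|^2}^{\text{diversity}}. \tag{2}$$

A selected estimator has no diversity. Mixing creates some, but it may also increase the average error.

### 2.2. Earlier work on stacking and selection

Chen, Klusowski and Tan [3] consider Gaussian noise and projections onto nested subspaces whose dimensions differ by at least three. They construct a stack with strictly smaller risk than the model selected by AIC or BIC. The gain comes from a James–Stein effect, as it does in the earlier improvement of pre-test estimators by Sclove, Morris and Radhakrishnan [5].

Brown's complete class theorem [6] implies that a discontinuous estimator of a Gaussian mean is inadmissible. It does not provide an improvement which is a stack, or one whose gain is uniform.

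Oracle inequalities for combinations of linear smoothers are by now well developed [7, 8, 9, 10]. They compare a procedure with the best fixed model or combination, up to a positive remainder. They therefore do not decide whether selection is dominated.

### 2.3. Open questions for ridge regression

Given a design matrix $X$ with column space $V$, and penalties $\gamma_1>\dots>\gamma_M>0$, the ridge fits are

$$f_m(y)=A_my,\qquad A_m=X(X^TX+\gamma_mI)^{-1}X^T. \tag{3}$$

Under Gaussian noise, $f_m$ is the posterior mean for the prior $\mathcal N(0,\sigma^2XX^T/\gamma_m)$. Each candidate is thus admissible in every dimension, and there is no James–Stein gain to inherit.

Nor can we simply use Breiman's own weights, which are fitted by non-negative least squares to the leave-one-out predictions. To see this, let $X$ be a column of ones, with $N\ge2$. The leave-one-out predictions of model $m$ are $u/(N-1+\gamma_m)$, where $u_i=\sum_{j\ne i}y_j$. Breiman's weights therefore satisfy

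$$\sum_m\frac{w_m}{N-1+\gamma_m}=\hat t:=\frac{\max\{\langle y,u\rangle,0\}}{\|u\|^2}.$$

Every coordinate of his stack has magnitude at least $\hat t\,|\sum_jy_j|/2$. Its risk at $\mu=0$ is thus bounded below independently of the penalties, whereas $R(F,0)\to0$ as $\gamma_M\to\infty$. The question, as in [3], is whether some choice of weights dominates.

## 3. A theoretical investigation of stacked ridge regression

In this section we construct a dominating stack. We need two properties. The first says that the rule switches between fits which really differ.

**Definition 3** (Jump). *The selected estimator jumps on an open ball $B$ if there are $J\subset\{1,\dots,M\}$ and $\delta>0$ such that:*

- *both $\bigcup_{m\in J}S_m$ and its complement meet $B$ in positive measure;*
- *$\|f_i(y)-f_j(y)\|\ge\delta$ for all $y\in B$, $i\in J$ and $j\notin J$.*

The second says that the models underfit large signals.

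**Definition 4** (Shrinker). *A linear estimator $y\mapsto Ay$ is a shrinker if $\langle x-Ax,Ax\rangle>0$ for every non-zero $x\in V$.*

Ridge regression is a shrinker, since its eigenvalues on $V$ lie in $(0,1)$. So is gradient flow on the squared loss, started at zero and stopped at a finite positive time. Kernel ridge regression with an invertible Gram matrix is a shrinker on $V=\mathbb R^N$. The candidates need not commute, so they may use different kernels.

Let $Z\sim\mathcal N(0,I)$ be independent of $y$. For $h>0$ we define

$$F_h(y)=\sum_{m=1}^M\mathbb P\big(\hat m(y+hZ)=m\mid y\big)\,f_m(y),\qquad G_h=(1+h^{3/2})\,F_h. \tag{4}$$

Each model is weighted by how often it is selected when the responses are perturbed, and the weights are then slightly inflated. The models themselves are fitted to the original responses. Weighting by selection frequencies is due to Buckland, Burnham and Augustin [11], and Bühlmann and Yu [12] analysed the related smoothing effect of bagging.

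**Theorem 5.** *Suppose that $f_1,\dots,f_M$ are shrinkers and that $F$ jumps on some ball. Then there are $c,h_0>0$ such that, for all $0<h\le h_0$ and all $\mu\in V$,*

$$R(G_h,\mu)\le(1-c\,h^{3/2})\,R(F,\mu).$$

All proofs are given in the appendices. The argument compares three effects:

- Smoothing raises the average error by at most order $h^2(1+\|\mu\|^2)$, however irregular the rule.
- Smoothing creates diversity of order at least $h$ on any bounded set of signals.
- Inflation costs order $h^{3/2}$ for bounded signals, and gains order $h^{3/2}\|\mu\|^2$ for large ones.

Thus diversity pays for inflation when the signal is small, and inflation pays for smoothing when it is large. The idea of playing a first-order gain against a second-order loss goes back at least to Hoerl and Kennard [13].

For ridge regression we obtain an exact criterion.

**Corollary 6.** *Consider the ridge fits (3), with $\operatorname{rank}X\ge2$ and any selection rule.*

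- *If at least two models are active, then $G_h$ uniformly dominates $F$ for all sufficiently small $h$.*
- *If only one model is active and the noise is Gaussian, then $F$ is admissible.*

The threshold $h_0$ depends on the noise distribution. In the Gaussian case we can remove the dependence on $\sigma$ for rules which are *scale-free*, meaning that $\hat m(ty)=\hat m(y)$ for all $t>0$. Leave-one-out, $K$-fold and generalised cross-validation are all scale-free. Let $y_\perp$ be the projection of $y$ onto $V^\perp$, and let $Z_V$ be the projection of $Z$ onto $V$.

**Corollary 7.** *Consider the ridge fits (3), with Gaussian noise and $2\le\operatorname{rank}X<N$. Suppose that $\hat m$ is scale-free and is not almost everywhere a function of $y_\perp$ alone. Replace $hZ$ in (4) by $h\|y_\perp\|Z_V$. Then the conclusion of Theorem 5 holds with $c$ and $h_0$ independent of $\sigma$.*

## 4. Must the weights sum to more than one?

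Model averaging methods usually constrain the weights to sum to one, so we now ask whether inflation can be avoided. We consider rules of the form

$$\hat m(y)\in\operatorname*{argmin}_m\big\{\|y-A_my\|^2+\pi_m\big\},\qquad\pi_1<\dots<\pi_M. \tag{5}$$

Taking $\pi_m$ proportional to the degrees of freedom, $\operatorname{trace}(A_m)$, gives Mallows' $C_p$, and AIC and BIC with known variance. Models $1$ and $M$ are always active. The answer depends only on whether any other model is.

**Theorem 8.** *Consider the ridge fits (3), with $M\ge2$, Gaussian noise and the rule (5).*

1. *If at least three models are active, then a convex stack strictly dominates $F$.*
2. *If only two models are active, then every sub-convex stack $G$ with $R(G,\mu)\le R(F,\mu)$ for all $\mu\in V$ equals $F$ almost everywhere.*
3. *In either case, a sub-convex stack whose weights are all strictly positive has larger risk than $F$ at some $\mu\in V$.*

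Part 2 holds in every dimension, in contrast to the least squares setting of [3, 5]. With two active models, a dominating stack must have weights summing to more than one with positive probability. Part 3 covers exponential weighting at any positive temperature, and Bayesian model averaging.

## 5. Stacking and the lasso

Linearity is not essential. Let $\Omega_1,\dots,\Omega_M$ be norms on $V$, and consider

$$f_m(y)=\operatorname*{argmin}_{u\in V}\Big\{\tfrac12\|y-u\|^2+\Omega_m(u)\Big\}. \tag{6}$$

The lasso corresponds to $\Omega_m(u)=\gamma_m\min\{\|\beta\|_1:X\beta=u\}$, for an arbitrary design $X$. The group lasso and nuclear norm regression arise in the same way, and different penalties may appear in one family.

**Theorem 9.** *Consider the estimators (6), with Gaussian noise and any selection rule. If $F$ is not almost everywhere equal to a continuous function, then a stack uniformly dominates $F$.*

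## 6. Discussion

We have proved Breiman's conjecture, in the dominance form of [3], for ridge regression over a finite grid, and extended it to other regularised learners. The gain comes from diversity at the boundaries between selection regions. For penalised criteria we have also found exactly when convex weights suffice.

The constants depend on the design and on the rule, and may be small. Some dependence is necessary, since a rule which almost always returns the same model is almost a Bayes estimator. Our results concern fixed design risk and finitely many candidates. They do not cover tuning over a continuum of penalties, where the selected estimator need not jump.

## Appendix A. Smoothing a selection rule

Throughout the appendices, $C$ denotes a finite constant which does not depend on $h$ or $\mu$ and may change between lines. We write $P_hg(y)=\mathbb E\,g(y+hZ)$. This operator is self-adjoint and contracts $L^1$. It satisfies

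$$\|P_hg-g\|_1\le\frac{h^2}{2}\|\Delta g\|_1,\qquad\|P_hg-g\|_1\le h\sqrt N\,\|\nabla g\|_1, \tag{7}$$

for $g$ in the Sobolev spaces $W^{2,1}$ and $W^{1,1}$ respectively. The first bound follows from the heat equation, and the second by integrating along segments.

Suppose that $F$ jumps on $B$, and let $\zeta:\mathbb R^N\to[0,1]$ be smooth and equal to one on $B$. Let $F_h^\zeta$ be the convex stack with weights

$$w_m=(1-\zeta)\mathbf 1_{S_m}+\zeta\,P_h\mathbf 1_{S_m}.$$

Taking $\zeta\equiv1$ gives $F_h$. Let $D_h(\mu)\ge0$ be the expected diversity of $F^\zeta_h$, and put

$$g_{m,\mu}(y)=\zeta(y)\,\|f_m(y)-\mu\|^2\,\varphi(y-\mu).$$

**Lemma 10.** *For all $h>0$ and $\mu\in V$,*

$$R(F_h^\zeta,\mu)-R(F,\mu)\le\sum_m\|P_hg_{m,\mu}-g_{m,\mu}\|_1-D_h(\mu).$$

*Proof.* By (2) and self-adjointness, the left-hand side plus $D_h(\mu)$ equals

$$\sum_m\int(P_h\mathbf 1_{S_m}-\mathbf 1_{S_m})\,g_{m,\mu}=\sum_m\int_{S_m}(P_hg_{m,\mu}-g_{m,\mu}).\qquad\square$$

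The next lemma is a local form of the familiar link between the heat semigroup and perimeter [14].

**Lemma 11.** *For every $\rho>0$ there is $c_\rho>0$ such that $D_h(\mu)\ge c_\rho h$ for all $\|\mu\|\le\rho$ and all sufficiently small $h$.*

*Proof.* Take $J$ and $\delta$ from Definition 3. Let $S=\bigcup_{m\in J}S_m$ and $u=P_h\mathbf 1_S$. Since $\nabla u(y)=h^{-1}\mathbb E[Z\mathbf 1_S(y+hZ)]$, we have $\|\nabla u\|\le1/h$.

Let $T_h=\{y\in B:1/4\le u(y)\le3/4\}$, and let $\chi(t)$ be $2t-1/2$ clipped to $[0,1]$. The $L^1$ Poincaré inequality on $B$ gives

$$\inf_{a\in\mathbb R}\int_B|\chi(u)-a|\le C\int_B\|\nabla(\chi\circ u)\|\le\frac{2C}{h}\,|T_h|.$$

As $h\to0$, we have $\chi(u)\to\mathbf 1_S$ in $L^1(B)$. The left-hand side therefore tends to $\min\{|B\cap S|,|B\setminus S|\}>0$, so $|T_h|/h$ is bounded below for small $h$.

On $T_h$ the diversity is at least $\delta^2u(1-u)\ge3\delta^2/16$. Finally, $\varphi(y-\mu)$ is bounded below for $y\in B$ and $\|\mu\|\le\rho$. $\square$

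## Appendix B. Proof of Theorem 5 and its corollaries

*Proof of Theorem 5.* Write $f_m(y)=A_my$, $r=1+\|\mu\|^2$ and $\eta=h^{3/2}$, and take $\zeta\equiv1$.

At $y=\mu+x$, the function $\|A_my-\mu\|^2$ and its first two derivatives are bounded by $Cr(1+\|x\|^2)$. By (1), $\|\Delta g_{m,\mu}\|_1\le Cr$. Lemma 10 and (7) give

$$R(F_h,\mu)-R(F,\mu)\le Ch^2r-D_h(\mu). \tag{8}$$

Next we consider inflation. By Definition 4 and compactness, there is $\kappa>0$ with $\langle\mu-A_m\mu,A_m\mu\rangle\ge2\kappa\|\mu\|^2$ for all $m$ and all $\mu\in V$. The map $u\mapsto\langle\mu-u,u\rangle$ is concave and $F_h$ is a convex stack. Hence

$$\langle\mu-F_h,F_h\rangle\ge\min_m\langle\mu-A_my,A_my\rangle\ge2\kappa\|\mu\|^2-C\|\mu\|\|\xi\|-C\|\xi\|^2\ge\kappa\|\mu\|^2-C\|\xi\|^2.$$

Since $\mathbb E\|F_h\|^2\le Cr$, it follows that

$$R(G_h,\mu)-R(F_h,\mu)=-2\eta\,\mathbb E\langle\mu-F_h,F_h\rangle+\eta^2\,\mathbb E\|F_h\|^2\le(C\eta^2-2\kappa\eta)\,r+C_1\eta, \tag{9}$$

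for a constant $C_1$. Both $h^2$ and $\eta^2$ are $o(\eta)$. Adding (8) and (9), we obtain for small $h$

$$R(G_h,\mu)-R(F,\mu)\le-\tfrac32\kappa\eta r+C_1\eta-D_h(\mu).$$

If $r\ge2C_1/\kappa$, the right-hand side is at most $-\kappa\eta r$. The remaining signals form a bounded set. There Lemma 11 gives $D_h(\mu)\ge C_1\eta$ for small $h$, because $\eta=o(h)$, and the same bound follows. As $R(F,\mu)\le Cr$, the theorem is proved. $\square$

*Proof of Corollary 6.* The ridge fits are pairwise distinct on $O=\mathbb R^N\setminus V^\perp$. This set has full measure, and it is connected because $\dim V\ge2$.

If $F$ jumps on no ball, then $\hat m$ is almost everywhere constant on each ball whose closure lies in $O$. By connectedness, only one model is active. Thus two active models force a jump, and Theorem 5 applies.

With one active model and Gaussian noise, $F$ is the almost everywhere unique Bayes estimator for a Gaussian prior, and its Bayes risk is finite. It is therefore admissible. $\square$

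*Proof of Corollary 7.* Both estimators are positively homogeneous in $y$, so we may take $\sigma=1$. The residual $y_\perp$ is independent of the projection of $y$ onto $V$, and its law does not depend on $\mu$. The fits depend only on that projection.

Condition on $y_\perp$ and work in $V$ with bandwidth $h\|y_\perp\|$. The constants in (8) and (9) do not depend on the rule or the bandwidth, and neither inequality uses a jump. Both therefore survive averaging over $y_\perp$.

With positive probability, the conditional rule has two active models, and hence jumps. On this event, Lemma 11 shows that the conditional expected diversity, minimised over $\|\mu\|\le\rho$ and divided by $h$, has a positive lower limit as $h\to0$. By Fatou's lemma, the conclusion of Lemma 11 holds unconditionally. The proof of Theorem 5 now applies unchanged. $\square$

## Appendix C. Proof of Theorem 8

Identify $V$ with $\mathbb R^d$ through a common eigenbasis of the $A_m$, and let $x$ be the projection of $y$ onto $V$. Then $A_m=\operatorname{diag}(a_{m,i})$ on $V$, with $0<a_{1,i}<\dots<a_{M,i}<1$. Ties in (5) form a null set, outside which $\hat m$ depends only on $x$.

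Model $m<M$ is preferred to model $M$ precisely on the ellipsoid

$$E_m=\{x:\langle x,Q_mx\rangle<\pi_M-\pi_m\},\qquad Q_m=(I-A_m)^2-(I-A_M)^2\succ0.$$

The set $E=\bigcup_{m<M}E_m$ is open, bounded, connected and invariant under sign changes of the coordinates. Model $1$ is selected near the origin, and model $M$ is selected almost everywhere outside $E$. Write $s(\nu)=\sup_{x\in E}\langle\nu,x\rangle$ and $p(\mu)=\mathbb P(x\in E)$.

**Lemma 12.** *For all sufficiently large $\|\mu\|$, we have $R(F,\mu)-R(f_M,\mu)\ge p(\mu)$.*

*Proof.* Since $E$ is bounded,

$$\frac{R(F,\mu)-R(f_M,\mu)}{p(\mu)}\ge2\,\mathbb E\big[\langle\mu,(A_M-A_{\hat m})x\rangle\mid x\in E\big]-C.$$

It suffices to show that the right-hand side diverges along every sequence with $\|\mu\|\to\infty$ and $\mu/\|\mu\|\to\nu$. The conditional density of $x$ is proportional to $\exp\{(\langle\mu,x\rangle-\|x\|^2/2)/\sigma^2\}$ on the open set $E$. For each $\epsilon>0$, it therefore concentrates on the cap $\{x\in E:\langle\nu,x\rangle>s(\nu)-\epsilon\}$.

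We claim that $\langle\nu,(A_M-A_{\hat m})x\rangle$ is bounded below by a positive constant on a sufficiently small cap. Every $x\in E$ lies in $E_{\hat m(x)}$. If the claim failed, compactness would thus give $m<M$ and $x\in\overline{E_m}$ with

$$\langle\nu,x\rangle=s(\nu),\qquad\langle\nu,(A_M-A_m)x\rangle\le0.$$

This point maximises $\langle\nu,\cdot\rangle$ over $\overline{E_m}$, so it is a positive multiple of $Q_m^{-1}\nu$. But $(A_M-A_m)Q_m^{-1}$ is diagonal and positive definite, which is a contradiction. $\square$

*Proof of part 1.* We apply Appendix A in $\mathbb R^d$. At least two models are selected on subsets of $E$ of positive measure. The set $E$ is connected and the rule is constant near the origin. Hence the rule fails to be almost everywhere constant on some ball $B$ with $\overline B\subset E\setminus\{0\}$, and $F$ jumps on $B$. Choose $\zeta$ with compact support $K\subset E$.

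Differentiating the Gaussian density gives

$$\|\Delta g_{m,\mu}\|_1\le C(1+\|\mu\|)^4\,\mathbb P(x\in K).$$

There is $\epsilon>0$ such that $K+\epsilon\mu/\|\mu\|\subset E$ for all $\mu\ne0$. Comparing the density on $K$ with that on its translate yields $\mathbb P(x\in K)\le Ce^{-\epsilon\|\mu\|/\sigma^2}p(\mu)$. Therefore $\|\Delta g_{m,\mu}\|_1\le Cp(\mu)$.

Let $\eta=h^{3/2}$ and consider the convex stack $G=(1-\eta)F_h^\zeta+\eta f_M$. By convexity of the risk, Lemma 10 and (7),

$$R(G,\mu)-R(F,\mu)\le Ch^2p(\mu)-(1-\eta)D_h(\mu)+\eta\big(R(f_M,\mu)-R(F,\mu)\big).$$

Outside a fixed ball of signals, Lemma 12 bounds this by $(Ch^2-\eta)p(\mu)$. Inside that ball, Lemma 11 bounds it by $Ch^2-c_\rho h/2+C\eta$. Both bounds are negative for small $h$. $\square$

*Proof of parts 2 and 3.* We adapt the half-space argument which Stein [15] used to prove the admissibility of tests. Let $G$ be a sub-convex stack with $R(G,\cdot)\le R(F,\cdot)$, and put $H=G-F$. Take any prior on $V$ with finite second moment, and let $b(y)$ be its posterior mean. Averaging the risk inequality gives

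$$\mathbb E\big[\,2\langle F-b,H\rangle+\|H\|^2\,\big]\le0, \tag{10}$$

where the expectation is over the marginal law of $y$.

Fix a unit vector $\nu\in\mathbb R^d$ and $t>0$. Let the coordinates of $\mu$ be independent, each an equal mixture of the two laws

$$\mathcal N\Big(\pm\frac{\sigma^2t\nu_i}{1-a_{M,i}},\ \frac{\sigma^2a_{M,i}}{1-a_{M,i}}\Big).$$

The marginal density of $y$ is proportional to $q(y)\prod_i\cosh(t\nu_ix_i)$, where $q(y)=\exp\{-\langle y,(I-A_M)y\rangle/2\sigma^2\}$. The posterior mean is

$$b_i(y)=a_{M,i}\,x_i+\sigma^2t\nu_i\tanh(t\nu_ix_i).$$

For $x\notin E$ we have $F=A_Mx$ and $H_i=-\theta_ix_i$, where $\theta_i=a_{M,i}-\sum_mw_ma_{m,i}\ge0$ by sub-convexity. On this region,

$$\langle F-b,H\rangle=\sigma^2\sum_i\theta_i\,t\nu_ix_i\tanh(t\nu_ix_i)\ge0.$$

For $x\in E$, the integrand in (10) is at least $-C(1+t)$. Sign invariance also gives $\prod_i\cosh(t\nu_ix_i)\le e^{ts(\nu)}$ there. Everywhere we have $\prod_i\cosh(t\nu_ix_i)\ge2^{-d}e^{t\langle\nu,x\rangle}$. Thus (10) implies

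$$\int_{x\notin E}\|H\|^2\,q(y)\,e^{t(\langle\nu,x\rangle-s(\nu))}\,dy\le C(1+t),$$

with $C$ independent of $t$. Letting $t\to\infty$ shows that $H=0$ almost everywhere on the half-space $\{\langle\nu,x\rangle>s(\nu)\}$. Taking a countable dense set of directions, we conclude that $H=0$ for almost every $y$ with $x$ outside the closed convex hull of $E$.

If all weights are strictly positive, then every $\theta_i>0$, so $H\ne0$ outside $E$. This proves part 3.

If only two models are active, then $E$ and $E_1$ differ by a null set. As $E$ is open, its closed convex hull is $\overline{E_1}$. So $H$ vanishes almost everywhere outside $E_1$, while $F=A_1y$ almost everywhere inside. Apply (10) with the Gaussian prior for which $b(y)=A_1y$. The inner product vanishes, leaving $\mathbb E\|H\|^2\le0$. This proves part 2. $\square$

## Appendix D. Proof of Theorem 9

We first show that $F$ jumps. Given $y_0$, group the models according to the value of $f_m(y_0)$. On a small ball around $y_0$, distinct groups stay separated. If $F$ never jumps, then a single group is selected almost everywhere on this ball, so $F$ has an essential limit at $y_0$. These limits define a continuous function, which equals $F$ almost everywhere by Lebesgue's differentiation theorem. This contradicts the hypothesis.

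Choose $\zeta$ with compact support. The $f_m$ are proximal maps, and hence Lipschitz. The map $\mu\mapsto g_{m,\mu}$ is therefore continuous into $W^{1,1}$. It tends to zero as $\|\mu\|\to\infty$, so its range is relatively compact. By (7), the operators $(P_h-I)/h:W^{1,1}\to L^1$ are uniformly bounded, and tend to zero on a dense subspace. They thus tend to zero uniformly on compact sets. Lemma 10 gives

$$R(F_h^\zeta,\mu)-R(F,\mu)\le o(h)-D_h(\mu),\qquad\text{uniformly in }\mu. \tag{11}$$

Next we improve on $F$ for large signals. Let $x$ be the projection of $y$ onto $V$. The optimality condition for (6) is $x-f_m\in\partial\Omega_m(f_m)$. Hence, for some $a>0$ and all $m$,

$$\|x-f_m\|\le C,\qquad\langle x-f_m,f_m\rangle=\Omega_m(f_m)\ge a\|f_m\|.$$

In particular, $\|F-\mu\|\le C+\|\xi\|$, so $R(F,\cdot)$ is bounded. Let $U=F/(1+\|F\|)$. Then $\tilde F=F+aU$ is a stack with bounded risk, and

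$$\langle\mu-F,U\rangle\ge a\|U\|-\langle\xi,U\rangle.$$

For fixed $\xi$, we have $U-\mu/\|\mu\|\to0$ as $\|\mu\|\to\infty$. Dominated convergence gives $\liminf\mathbb E\langle\mu-F,U\rangle\ge a$. Consequently there is $\rho$ such that, for $\|\mu\|>\rho$,

$$R(\tilde F,\mu)-R(F,\mu)=-2a\,\mathbb E\langle\mu-F,U\rangle+a^2\,\mathbb E\|U\|^2\le-a^2/2.$$

Let $C_2>0$ bound $R(\tilde F,\cdot)$. Set $\eta=c_\rho h/(4C_2)$ and $G=(1-\eta)F_h^\zeta+\eta\tilde F$. By convexity, (11) and Lemma 11, for small $h$,

$$R(G,\mu)-R(F,\mu)\le\begin{cases}o(h)-c_\rho h/4,&\|\mu\|\le\rho,\\ o(h)-\eta a^2/2,&\|\mu\|>\rho.\end{cases}$$

For a sufficiently small fixed $h$, this is at most a negative constant. Since $R(F,\cdot)$ is bounded, $G$ uniformly dominates $F$. $\square$
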